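# Exact Sampling from Log-Linear Interpolation of Smoothed Black-Box Language Models is Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the normalized log-linear interpolation of $k$ smoothed black-box language models can be sampled exactly, with a bound on the expected number of model calls that does not depend on $k$. Take non-negative weights summing to one, and let $Z$ be the normalizing factor. If every model is at least $\varepsilon$ times a known distribution $r$, a four-step sampler makes at most $K/Z$ expected calls per word, where $K$ is $\log(1/\varepsilon)$ plus the models' average KL divergence from $r$. We prove a lower bound for every exact sampler on every input. Our sampler meets it, constant included, in the limit where the models agree and no word has large probability. If log probabilities differ between models by at most a known $B\ge1$, a second exact sampler makes $O(B(1+\log(1/Z)))$ expected calls, which is $O(B^2)$ for any vocabulary size. When capped at $k$, this bound is optimal in the worst case, even for samplers with small constant error. Linear and log-linear interpolation are the only power means that are this cheap: every other one has worst-case cost exponential in $B$.

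## 1 Introduction

Log-linear interpolation, also known as logit averaging, combines language models by favoring the words on which they agree. Its direct implementation runs every model for every word. Heafield et al. (2016) removed this cost for backoff models, which they collapse exactly into one normalized model. Their proof needs the backoff structure. We ask how cheaply the same exactness can be had when the components are black boxes, such as neural models, or one neural model under hundreds of prompts (Amin et al., 2024).

Fix a context and let $p_1,\dots,p_k$ be the components' next-word distributions, all positive on a vocabulary of $V\ge2$ words. The weights $\lambda_i$ are non-negative and sum to one, except in §5.2. Linear interpolation (Jelinek and Mercer, 1980) and log-linear interpolation (Klakow, 1998) are

$$p_L(x)=\sum_i\lambda_ip_i(x),\qquad p_{LL}(x)=\frac1Z\prod_ip_i(x)^{\lambda_i}$$

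where $Z$ makes $p_{LL}$ sum to one. A geometric mean is at most the arithmetic mean, so $Z\le1$. We call $D=\log(1/Z)$ the *disagreement*, because every distribution $q$ satisfies

$$\sum_i\lambda_i\,\mathrm{KL}(q\,\|\,p_i)=\mathrm{KL}(q\,\|\,p_{LL})+D.\tag{1}$$

The exact value of $p_{LL}(x)$ depends on every model with positive weight. Generating text, however, only requires a sample in each context. For $p_L$, one model suffices: pick it at random and sample from it. For $p_{LL}$ there are two obstacles. Any model left uncalled might veto the word. Moreover, $Z$ is a sum over the vocabulary in which every term involves all $k$ models.

An unlimited veto would force us to call every model, so we assume smoothing, in one of two forms.

* **Floor.** The sampler knows a positive function $f$ with $p_i(x)\ge f(x)$ for all $i$ and $x$. We write $f=\varepsilon r$, where $r$ is a distribution. Any models acquire such a floor when mixed with a common base model $r$ at weight $\varepsilon$.
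* **Spread.** The sampler knows $B\ge1$ with $p_i(x)\le e^Bp_j(x)$ for all $i,j,x$. This implies $D\le B$. Clipping logits bounds the spread, and a uniform floor bounds all log ratios by $\log(V/\varepsilon)$.

A *call* to model $i$ returns the vector $p_i$. To *draw a model* is to choose $i$ with probability $\lambda_i$, independently of everything else, and call it. Upper bounds count repeated calls unless stated otherwise, while lower bounds count only distinct models. With a cache, no sampler needs more than $k$ calls. Access to the floor is free; if $r$ is itself a neural model, it adds one call per word. We assume exact real arithmetic and use natural logarithms. A sampler has *error* $\eta$ if it is within total variation distance $\eta$ of its target on every input satisfying the smoothing assumption. It is *exact* if $\eta=0$.

Table 1 summarizes the results, using

$$K=\sum_i\lambda_i\sum_xp_i(x)\log\frac{p_i(x)}{f(x)}=\log\frac1\varepsilon+\sum_i\lambda_i\,\mathrm{KL}(p_i\,\|\,r).$$

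| Rule | Assumption | Expected calls per word | Section |
|---|---|---|---|
| Linear | none | 1 (known) | §3 |
| Power mean, fixed $t\notin\{0,1\}$ | spread | $\Omega(e^{\lvert t\rvert B/2})$ in the worst case | §3 |
| Log-linear | floor | at most $K/Z$ | §4 |
| Log-linear | spread | $\Theta(\min\{k,B(1+D)\})$ in the worst case | §5, §6 |

Table 1: The cost of sampling. All upper bounds are attained by exact samplers.

For example, if $\varepsilon=0.01$, the average divergence from $r$ is one nat, and $Z=0.8$, then $K/Z$ is about seven. This holds for twenty models or for a million.

## 2 Related Work

Fu et al. (2026) use the mixture structure of linear interpolation to generate from an ensemble with one model per word. Chan et al. (2026) treat more general combinations of sentence probabilities by sequential Monte Carlo, which is exact in the limit of many particles. Speculative sampling (Leviathan et al., 2023) is exact and reduces latency, but its target, here all $k$ models, still scores every word.

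Exact sampling from a function of unknown means is the subject of Bernoulli factories (Keane and O'Brien, 1994). The closest result is the exponential Bernoulli race of Dughmi et al. (2021). Given $V$ coins with unknown biases $v_x$, it samples in proportion to $e^{\beta v_x}$ with $O(\beta^4V^2\log(\beta V))$ expected flips. We reduce this to $O(\beta^2V)$ for $\beta\ge1$ (§5.2).

Chen and Ghahramani (2016) subsample the factors of a discrete distribution to sample it approximately. Zhang and De Sa (2019) use Poisson minibatches to build a Markov chain with the correct stationary distribution. Their batches are quadratic in the range of the log factors, corresponding to $B^2$ here. Our second sampler returns an exact sample in finite time and replaces one factor of $B$ by $1+D$, without knowing $D$.

Several of our tools are borrowed. Descending runs of uniform variables go back to von Neumann (1951), and testing Poisson points to obtain an exponential probability appears in Beskos et al. (2006). Section 4 pairs this test with a proposal that makes the acceptance probability exactly a geometric mean. Lemma 1 is the construction of Zhang and De Sa (2019) with a control variate, a common device in subsampling (Bardenet et al., 2017). The recursion in §5 is coupling from the past (Propp and Wilson, 1996) with the multigamma coupler (Murdoch and Green, 1998). Our contribution there is a computable stopping test and a bound on its success probability that is free of $k$ and $V$. Theorem 1 is a birthday argument; collisions also govern the cost of powering a single distribution from samples (arXiv:2612.47133).

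## 3 Linear Interpolation and Other Means

Both interpolation rules belong to the family of power means

$$p^{(t)}(x)\propto\Big(\sum_i\lambda_ip_i(x)^t\Big)^{1/t}.$$

Linear interpolation is $t=1$ and log-linear interpolation is the limit $t\to0$. One might expect the rules between them to cost no more than log-linear interpolation, for which we will prove a bound of $O(B^2)$. In fact, every other member of the family is exponentially more expensive.

**Theorem 1.** *Fix a real $t\notin\{0,1\}$. There are $\eta_t,c_t>0$ such that the following holds for every multiple $k$ of three. Consider $k$ equally weighted models on $k$ words with spread $B=\max\{1,\log(k+1)/|t|\}$. Any sampler for $p^{(t)}$ with error $\eta_t$ makes at least $c_t\sqrt k$ expected calls on some input.*

*Proof.* Give a third of the words no mark, a third one mark, and a third two marks, uniformly at random. Let $n(x)$ count the marks on $x$. There are $k$ marks, which we deal to the models uniformly at random. Each model assigns probability proportional to $(k+1)^{1/t}$ to its marked word and proportional to $1$ to every other word. The models share a normalizer, so the spread condition holds and

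$$p^{(t)}(x)\propto(1+n(x))^{1/t}.$$

Let $\phi(x)$ be $1,-2,1$ when $n(x)$ is $0,1,2$ respectively. The mean of $\phi$ under $p^{(t)}$ is the same for every input. Its absolute value is

$$\gamma=\frac{|1-2\cdot2^{1/t}+3^{1/t}|}{1+2^{1/t}+3^{1/t}}.$$

Since $z^{1/t}$ is strictly convex or strictly concave, $0<\gamma\le2$.

First consider a sampler that calls exactly $T=\lfloor\sqrt{\gamma k/8}\rfloor\le k/2$ distinct models and outputs $X$. Whichever models it chooses, it sees $T$ marks drawn without replacement. Let $x_1,\dots,x_T$ be their words, and let $\kappa$ be the probability that some word repeats. Then

$$\kappa\le\binom T2\frac2{3(k-1)}\le\frac{T^2}{2k}.$$

Given distinct $x_1,\dots,x_T$, the posterior probability of the counts $n(\cdot)$ is proportional to $\prod_sn(x_s)$. By symmetry, the posterior mean of $\phi(x)$ takes one value $\alpha$ on seen words and one value $\alpha'$ on unseen words, regardless of which words were seen. We always have $\sum_x\phi(x)=0$, so $T\alpha+(k-T)\alpha'=0$ and $|\alpha'|\le|\alpha|$. If $T=0$, take $\alpha=0$.

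Unconditionally, $\phi(x_1)$ has mean $\frac13(-2)+\frac23=0$. Splitting this mean according to whether a word repeats gives $(1-\kappa)|\alpha|\le2\kappa$. Therefore

$$|\mathbb E\,\phi(X)|\le(1-\kappa)|\alpha|+2\kappa\le4\kappa\le\gamma/4.$$

Now take any sampler with error $\eta_t=\gamma/6$ and at most $N$ expected calls. Truncating or padding it to exactly $T$ calls changes its output with probability at most $N/(T+1)$. The range of $\phi$ has length three, so

$$\gamma-3\eta_t\le\frac\gamma4+\frac{3N}{T+1}.$$

Hence $N\ge\gamma(T+1)/12\ge(\gamma/12)\sqrt{\gamma k/8}$. $\square$

## 4 Online Log-Linear Interpolation

Assume a floor $f=\varepsilon r$. In our first sampler, one model proposes a word and a height. Further models check the word against decreasing heights until one objects or the height reaches the floor. We call this the *ladder sampler*. It repeats the following trial until a word is accepted.

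1. With probability $\varepsilon$, sample $x$ from $r$ and accept it.
2. Otherwise draw a model $i$. Sample $x$ with probability $(p_i(x)-f(x))/(1-\varepsilon)$. Sample a height $h$ uniformly between $f(x)$ and $p_i(x)$.
3. Replace $h$ by a uniform sample from $(0,h)$. If $h\le f(x)$, accept $x$.
4. Draw a model $j$. If $p_j(x)<h$, reject. Otherwise go to step 3.

The sampler never computes a power or a normalizing factor. To analyze it, define

$$\ell(x)=\sum_i\lambda_i\log\frac{p_i(x)}{f(x)}.$$

**Theorem 2.** *Given a floor, a trial accepts $x$ after exactly $n$ calls with probability $f(x)\ell(x)^n/n!$. Consequently, a trial accepts with probability $Z$, and the ladder sampler is exact.*

*Proof.* Step 1 gives the case $n=0$. For $n\ge1$, an accepting trial has models $i_1,\dots,i_n$ and heights $h_1>\dots>h_n>f(x)$, with $h_s\le p_{i_s}(x)$ for all $s$.

Step 2 produces $(i_1,x,h_1)$ with density

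$$(1-\varepsilon)\,\lambda_{i_1}\,\frac{p_{i_1}(x)-f(x)}{1-\varepsilon}\,\frac1{p_{i_1}(x)-f(x)}=\lambda_{i_1}.$$

Each later pair $(i_s,h_s)$ contributes $\lambda_{i_s}/h_{s-1}$. The final descent to the floor has probability $f(x)/h_n$. The product is

$$f(x)\prod_{s=1}^n\frac{\lambda_{i_s}\,\mathbf 1[f(x)<h_s\le p_{i_s}(x)]}{h_s}.\tag{2}$$

This expression is symmetric in the $n$ pairs. We may therefore drop the ordering of the heights and divide by $n!$. Each factor then sums and integrates to

$$\sum_i\lambda_i\int_{f(x)}^{p_i(x)}\frac{dh}h=\ell(x),$$

which proves the first claim. Summing over $n$, the trial accepts $x$ with probability

$$f(x)e^{\ell(x)}=\prod_ip_i(x)^{\lambda_i}=Z\,p_{LL}(x).$$

Heights tend to zero, so trials end almost surely. They are independent, so the first accepted word has distribution $p_{LL}$. $\square$

### 4.1 Sampling Efficiently

**Theorem 3.** *Given a floor, the ladder sampler makes at most $K/Z$ expected calls.*

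*Proof.* Ignoring rejection only lengthens a trial. Each execution of step 3 lowers $\log h$ by an independent exponential variable of mean one. Starting from height $h$, the expected number of later heights above the floor is thus $\log(h/f(x))$. Including the proposal, a trial's expected number of calls is at most

$$\sum_i\lambda_i\sum_x\int_{f(x)}^{p_i(x)}\Big(1+\log\frac h{f(x)}\Big)dh=\sum_i\lambda_i\sum_xp_i(x)\log\frac{p_i(x)}{f(x)}=K.$$

The expected number of trials is $1/Z$. Wald's identity completes the proof. $\square$

The sampler does not need whole vectors. We can replace steps 1 and 2 by drawing a model $i$, sampling $x$ from $p_i$ and $h$ uniformly from $(0,p_i(x))$, and accepting at once if $h\le f(x)$. This adds $\varepsilon$ expected calls per trial and uses only samples and individual probabilities. The proofs also hold on a countable space, so this variant samples whole sentences under global normalization, given a floor on sentence probabilities. In that setting $Z$ may be exponentially small in the sentence length.

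### 4.2 Unavoidable Calls

An exact sampler has to check for vetoes even on inputs that contain none. The cost of checking word $x$ is governed by

$$C(x)=\sum_j\left(1-\Big(\frac{f(x)}{p_j(x)}\Big)^{\lambda_j}\right).$$

This is at most $\ell(x)$, and close to $\ell(x)$ when every term $\lambda_j\log(p_j(x)/f(x))$ is small.

**Theorem 4.** *Fix the weights and the floor. On every input with that floor, the expected number of distinct models called is*

1. *at least $\sum_xp_{LL}(x)(1-p_{LL}(x))\,C(x)$ for every exact sampler;*
2. *at most $\sum_xp_{LL}(x)\,C(x)+R$ for the ladder sampler, where $R=K/Z-\sum_xp_{LL}(x)\ell(x)$.*

*The remainder $R$ is continuous in the models and is zero when they coincide.*

*Proof.* Fix a word $x$ and a model $j$. Write $\pi=p_{LL}(x)$ and $\rho=(f(x)/p_j(x))^{\lambda_j}$. Form another input by lowering $p_j(x)$ to $f(x)$ and giving the removed mass to another word. The unnormalized score of $x$ is multiplied by $\rho$, and no other score falls. The new probability of $x$ is therefore at most $\rho\pi/(1-\pi+\rho\pi)$.

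A run that outputs $x$ without calling $j$ does the same on the new input. By exactness on both inputs,

$$\Pr[\text{output }x\text{ and call }j]\ge\pi-\frac{\rho\pi}{1-\pi+\rho\pi}=\frac{\pi(1-\pi)(1-\rho)}{1-\pi+\rho\pi}\ge\pi(1-\pi)(1-\rho).$$

Summing over $x$ and $j$ proves the first claim.

For the second, restrict (2) to sequences that avoid $j$. This removes the $j$th term of $\ell(x)$, so a trial accepts $x$ without calling $j$ with probability $\rho f(x)e^{\ell(x)}$. Given output $x$, the accepting trial therefore calls $C(x)$ distinct models in expectation. Counting repeats, it makes $\ell(x)$ expected calls by Theorem 2. By Theorem 3, the rejected trials together make at most $R$ expected calls.

Continuity is clear from the formula for $R$. If the models coincide, then $Z=1$ and $K=\sum_xp_{LL}(x)\ell(x)$. $\square$

On every input, then, the accepting trial is within a factor $1/(1-\max_xp_{LL}(x))$ of the cost of any exact sampler. The rejected trials cost nothing in the limit where the models agree. With many small weights and a diffuse distribution, the price of log-linear interpolation in this limit is one call per nat by which the sampled word exceeds its floor.

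Theorem 4 also shows that the factor $1/Z$ cannot be removed from Theorem 3. Take $0<z\le1/4$, $b\ge z^{-1}\log(1/z)$, and an even number $k\ge b$ of equally weighted models as in Table 2.

| | Word 1 | Word 2 | Word 3 |
|---|---|---|---|
| Half of the models | $z$ | $1-z-z^2$ | $z^2$ |
| The other half | $z$ | $z^2$ | $1-z-z^2$ |
| Floor | $ze^{-b}$ | $z^2$ | $z^2$ |

Table 2: Models on which $K/Z$ is tight up to a constant.

Here $2z\le Z\le3z$ and $K\le zb+2\log(1/z)\le3zb$. Word 1 has probability between $1/3$ and $1/2$, and $C(1)=k(1-e^{-b/k})\ge b/2$. Every exact sampler thus makes at least $b/9\ge K/(14Z)$ expected calls.

## 5 Disagreeing Models

Under a spread bound, we can reduce the dependence on $Z$ from $1/Z$ to $1+\log(1/Z)$. The idea is to normalize a small random committee of models. A committee chosen without regard to the target would bias the sample. The bias disappears if the committee is chosen with the help of a word that already has distribution $p_{LL}$. Usually that word has so little influence that we never need to sample it.

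Let $\mu(x)=\sum_i\lambda_i\log p_i(x)$, so that $p_{LL}(x)=e^{\mu(x)}/Z$. The *committee sampler* runs the following procedure $\mathrm{Sample}(m)$, starting with $m=\lceil9B\rceil$.

1. Draw $m$ *pilot* models and let $c(x)$ be the mean of their log probabilities. Define $d_i(x)=\log p_i(x)-c(x)$, so that $|d_i(x)|\le B$.
2. Draw a Poisson number of further models, with mean $m+B$. Give each draw an independent tag $u$, uniform on $[0,m+B]$. A draw is *core* if $u\le m-B$ and *fringe* otherwise.
3. Compute
$$W^\pm(x)=e^{c(x)}\prod_{\text{core}}\Big(1+\frac{d_i(x)}m\Big)\prod_{\text{fringe}}\Big(1\pm\frac{|d_i(x)|}m\Big),\qquad a(x)=\frac{W^-(x)}{\sum_{x'}W^+(x')}.$$
With probability $A=\sum_xa(x)$, return a sample from $a/A$.
4. Otherwise obtain $y$ from $\mathrm{Sample}(2m)$, using fresh randomness. The *committee* of $y$ consists of the draws from step 2 with $u\le m+d_i(y)$. Define the distribution
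$$q_y(x)\propto e^{c(x)}\prod_{\text{committee}}\Big(1+\frac{d_i(x)}m\Big).$$
Return a sample from $(q_y-a)/(1-A)$.

Every committee consists of the core and part of the fringe. Its unnormalized scores therefore lie between $W^-$ and $W^+$. This gives $q_y\ge a$, so step 4 samples from a valid distribution.

**Lemma 1.** *If the word $y$ in step 4 has distribution $p_{LL}$ and is independent of steps 1–3, then the returned word has distribution $p_{LL}$.*

*Proof.* Condition on the pilot and suppose that $y$ is sampled in advance. Given $y$ and the tagged draws, the procedure returns $x$ with probability $a(x)+(q_y(x)-a(x))=q_y(x)$.

Let $n_i$ count the copies of model $i$ in the committee. Given $y$, these counts are independent Poisson variables with means $\lambda_i(m+d_i(y))$. The means sum to $m+\mu(y)-c(y)$. The joint probability of $y$ and the counts is therefore

$$\frac{e^{\mu(y)}}Z\,e^{-m-\mu(y)+c(y)}\prod_i\frac{(\lambda_im)^{n_i}}{n_i!}\Big(1+\frac{d_i(y)}m\Big)^{n_i}.$$

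The unknown $\mu(y)$ cancels. What remains shows that $q_y$, which depends on $y$ only through the counts, is the conditional distribution of $y$ given the counts. Resampling from this conditional distribution preserves the marginal $p_{LL}$. $\square$

### 5.1 Stopping Efficiently

We need step 3 to succeed with good probability. In a large vocabulary, $W^-$ and $W^+$ may be far apart for some words, so we do not try to control every word. Instead we average over words, using the fact that the components are normalized. Define

$$\delta(x)=\sum_i\lambda_i|d_i(x)|.$$

**Lemma 2.** *If $X$ has distribution $p_{LL}$ and is independent of the pilot, then $\mathbb E\,e^{\delta(X)/3}\le e^{1+D}$.*

*Proof.* Fix $x$ and let $L_i=\log(p_i(x)/p_L(x))$. Then $|L_i|\le B$ and $\sum_i\lambda_ie^{L_i}=1$. Every real $L$ satisfies $|L|\le e^L-L$, so

$$\sum_i\lambda_i|L_i|\le s,\qquad\text{where }s=1+\log p_L(x)-\mu(x).$$

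Let $Y$ be the mean of $|L_i|$ over the pilot. Since $d_i(x)$ is $L_i$ minus the pilot mean of $L$, we have $\delta(x)\le s+Y$. Using $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\,e^{Y/3}=\Big(\sum_i\lambda_ie^{|L_i|/(3m)}\Big)^m\le\Big(1+\frac{2s}{3m}\Big)^m\le e^{2s/3}.$$

Hence $\mathbb E\,e^{\delta(x)/3}\le e^s=e\,p_L(x)e^{-\mu(x)}$. Multiplying by $p_{LL}(x)=e^{\mu(x)}/Z$ and summing over $x$ gives $e/Z$. $\square$

**Lemma 3.** *For $m\ge9B$, step 3 returns with probability at least $\exp(-24B(1+D)/m)$.*

*Proof.* Condition on the pilot and fix $x$, which we suppress in the notation. Put $\bar d=\sum_i\lambda_id_i=\mu-c$, and note that $|\bar d|\le\delta$.

The core and the fringe are independent Poisson samples of models, with mean sizes $m-B$ and $2B$. Over a Poisson sample of mean size $\nu$, a sum of terms $g_i$ has expectation $\nu\sum_i\lambda_ig_i$. A product of terms $1+g_i$ has expectation $\exp(\nu\sum_i\lambda_ig_i)$. The product formula gives

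$$\mathbb E\,W^+=\exp\Big(c+\frac{(m-B)\bar d}m+\frac{2B\delta}m\Big)\le\exp\Big(\mu+\frac{3B\delta}m\Big).\tag{3}$$

For $W^-$, we use the sum formula, the bound $d_i^2\le B|d_i|$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$:

$$\mathbb E\log W^-\ge c+(m-B)\Big(\frac{\bar d}m-\frac{B\delta}{m^2}\Big)-2B\Big(\frac\delta m+\frac{B\delta}{m^2}\Big)\ge\mu-\frac{5B\delta}m.\tag{4}$$

From now on, expectations include the pilot and an independent $X\sim p_{LL}$. Lemma 2 and Jensen's inequality give $\mathbb E\,\delta(X)\le3(1+D)$. Since $9B/m\le1$, they also give

$$\mathbb E\,e^{3B\delta(X)/m}\le\big(\mathbb E\,e^{\delta(X)/3}\big)^{9B/m}\le e^{9B(1+D)/m}.$$

Write $\sum_xW^\pm(x)=Z\sum_xp_{LL}(x)W^\pm(x)e^{-\mu(x)}$. By concavity of the logarithm, (3) and (4) imply

$$\mathbb E\log\sum_xW^+(x)\le\log Z+\log\mathbb E\,e^{3B\delta(X)/m}\le\log Z+\frac{9B(1+D)}m,$$

$$\mathbb E\log\sum_xW^-(x)\ge\log Z-\frac{5B}m\,\mathbb E\,\delta(X)\ge\log Z-\frac{15B(1+D)}m.$$

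Subtracting gives $\mathbb E\log A\ge-24B(1+D)/m$. Finally, $\mathbb EA\ge\exp(\mathbb E\log A)$. $\square$

**Theorem 5.** *Given spread $B\ge1$, the committee sampler is exact. In expectation it makes $O(B(1+D))$ calls and $O(VB(1+D))$ arithmetic operations. The constants are absolute, and the sampler does not need to know $D$.*

*Proof.* Let $M=96B(1+D)$. Whether a level recurses depends only on its own steps 1–3, so these events are independent across levels. By Lemma 3, a level with $m\ge M$ recurses with probability at most $1/4$. The recursion therefore ends almost surely.

Replace the recursive call at depth $n$ by a true sample from $p_{LL}$. Applying Lemma 1 at each level shows that the modified sampler is exact. It differs from the committee sampler only when depth $n$ is reached, and that probability tends to zero. Thus the committee sampler is exact.

A level that is reached makes $2m+B\le3m$ expected calls. Let $m_*$ be the first value of $m$ that is at least $M$, so that $m_*\le2M$. The earlier values sum to at most $m_*$. The expected number of calls is then at most

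$$3m_*+\sum_{j\ge0}3\cdot2^jm_*\cdot4^{-j}=9m_*\le18M.$$

Each call accounts for $O(V)$ arithmetic operations. $\square$

### 5.2 Real Weights

Log-linear weights may also be negative or have a sum other than one.

**Corollary 1.** *Given spread $B$ and any real weights with $\Lambda=\sum_i|\lambda_i|>0$, the distribution $p_{LL}$ can be sampled exactly with $O(1+\Lambda^2B^2)$ expected calls.*

*Proof.* Call model 1 and define normalized virtual models

$$\tilde p_i(x)\propto p_1(x)^{\sum_j\lambda_j}\Big(\frac{p_i(x)}{p_1(x)}\Big)^{\Lambda\operatorname{sign}\lambda_i}.$$

Each costs one call. With weights $|\lambda_i|/\Lambda$, their log-linear interpolation is $p_{LL}$. Their log ratios are at most $2\Lambda B$ before normalization and $4\Lambda B$ after it. Apply Theorem 5, recalling that disagreement is at most spread. $\square$

The committee sampler uses the weights only to draw models. It therefore also applies when models can be drawn but their weights are unknown, as in the exponential Bernoulli race.

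**Corollary 2.** *Given $\beta\ge1$ and $V$ coins with unknown biases $v_x$, one can sample exactly in proportion to $e^{\beta v_x}$ with $O(\beta^2V)$ expected flips.*

*Proof.* To draw a model, flip every coin to get $\xi\in\{0,1\}^V$ and normalize $e^{\beta\xi_x}$. These models have spread $2\beta$, and their log-linear interpolation is proportional to $e^{\beta v_x}$. Theorem 5 uses $O(\beta^2)$ expected draws. $\square$

## 6 Optimality

The bound of Theorem 5 cannot be improved in terms of $B$ and $D$, even with two words and constant error.

**Theorem 6.** *Let $B\ge1$ and $0\le D_0\le B$. Suppose a sampler has error $1/20$ on all inputs of $k$ equally weighted models over two words with spread $B$. Then it makes $\Omega(\min\{k,B(1+D_0)\})$ expected calls on some input with $D\le D_0$.*

*Proof.* We use *positive*, *neutral*, and *negative* models, whose log odds for the first word are $B$, $0$, and $-B$. They satisfy the spread condition. The log odds of $p_{LL}$ are the average of the models' log odds. When this average is at least one, the second word has probability at most $0.27$. Suppose the sampler makes at most $N$ expected calls whenever $D\le D_0$.

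*Finding a veto.* If all models are neutral, then $D=0$ and the sampler outputs the second word with probability at least $0.45$. Make a random set of $s=\lceil k/B\rceil$ models positive. That probability must fall to at most $0.32$. A run on the neutral input touches the random set with probability at most $Ns/k$. Hence

$$N\ge0.13\,k/s=\Omega(\min\{k,B\}).$$

Let $d=\min\{D_0,k/B\}$. If $d<100$, this proves the theorem. We now assume $d\ge100$ and show that $N=\Omega(Bd)$.

*Balancing vetoes.* Put $\rho=d/(100B)\le1/100$ and $\tau=2/B\le2\rho$. Under prior $P_0$, each model is independently positive with probability $\rho$, negative with probability $\rho$, and otherwise neutral. Prior $P_1$ moves probability $\tau$ from neutral to positive. Let $T=\lfloor Bd/160000\rfloor$, and let $F$ be the event that the sampler outputs the second word after calling at most $T$ distinct models.

Under $P_0$, the second word has mean probability $1/2$ by symmetry. Take $q$ uniform in (1). A non-neutral model has $\mathrm{KL}(q\,\|\,p_i)=\log\cosh(B/2)\le B/2$, so $\mathbb ED\le\rho B=d/100$. By Markov's inequality, $D>D_0$ has probability at most $0.01$. Therefore

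$$P_0(F)\ge0.45-0.01-\frac N{T+1}.$$

Under $P_1$, the log odds of $p_{LL}$ have mean $2$ and variance at most $4\rho B^2/k\le1/25$. By Chebyshev's inequality, they fall below one with probability at most $0.04$. Therefore

$$P_1(F)\le0.27+0.04+0.05=0.36.$$

Under either prior, each new call reveals an independent model type. The KL divergence of one type under $P_1$ from one under $P_0$ is at most their $\chi^2$ divergence,

$$\frac{\tau^2}\rho+\frac{\tau^2}{1-2\rho}\le\frac{800}{Bd}.$$

Pinsker's inequality gives $|P_0(F)-P_1(F)|\le\sqrt{400T/(Bd)}\le0.05$. Combining the three bounds, $N\ge0.03(T+1)=\Omega(Bd)$. $\square$

## 7 Conclusion

Exact generation from a normalized log-linear interpolation of smoothed models requires neither backoff structure nor a call to every component. Given a floor, $K/Z$ expected calls suffice. Given a spread bound, the worst-case cost is $\Theta(\min\{k,B(1+D)\})$, while every power mean other than linear and log-linear interpolation has worst-case cost exponential in $B$.

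These results concern sampling and count model calls. We have not run experiments, and the constant in Theorem 5 is large. It remains open whether one sampler can be within a constant factor of optimal on every input.

## References

Kareem Amin, Alex Bie, Weiwei Kong, Alexey Kurakin, Natalia Ponomareva, Umar Syed, Andreas Terzis, and Sergei Vassilvitskii. 2024. Private prediction for large-scale synthetic text generation. In *Findings of EMNLP*.

arXiv:2612.47133. Exact probability powering from samples alone at the collision scale. Preprint.

Rémi Bardenet, Arnaud Doucet, and Chris Holmes. 2017. On Markov chain Monte Carlo methods for tall data. *Journal of Machine Learning Research*, 18.

Alexandros Beskos, Omiros Papaspiliopoulos, and Gareth O. Roberts. 2006. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12(6).

Robin Shing Moon Chan, Tianyu Liu, Samuel Kiegeland, Clemente Pasti, Jacob Hoover Vigly, Timothy J. O'Donnell, Ryan Cotterell, and Tim Vieira. 2026. Ensembling language models with sequential Monte Carlo. arXiv:2603.05432.

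Yutian Chen and Zoubin Ghahramani. 2016. Scalable discrete sampling as a multi-armed bandit problem. In *Proceedings of ICML*.

Shaddin Dughmi, Jason Hartline, Robert Kleinberg, and Rad Niazadeh. 2021. Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM*, 68(2).

Jiale Fu, Yuchu Jiang, Peijun Wu, Chonghan Liu, Joey Tianyi Zhou, and Xu Yang. 2026. Rethinking LLM ensembling from the perspective of mixture models. arXiv:2605.00419.

Kenneth Heafield, Chase Geigle, Sean Massung, and Lane Schwartz. 2016. Normalized log-linear interpolation of backoff language models is efficient. In *Proceedings of ACL*, pages 876–886.

Frederick Jelinek and Robert L. Mercer. 1980. Interpolated estimation of Markov source parameters from sparse data. In *Proceedings of the Workshop on Pattern Recognition in Practice*.

Michael S. Keane and George L. O'Brien. 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2).

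Dietrich Klakow. 1998. Log-linear interpolation of language models. In *Proceedings of ICSLP*.

Yaniv Leviathan, Matan Kalman, and Yossi Matias. 2023. Fast inference from transformers via speculative decoding. In *Proceedings of ICML*.

Duncan J. Murdoch and Peter J. Green. 1998. Exact sampling from a continuous state space. *Scandinavian Journal of Statistics*, 25(3).

James G. Propp and David B. Wilson. 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9(1–2).

John von Neumann. 1951. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12.

Ruqi Zhang and Christopher De Sa. 2019. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In *Advances in Neural Information Processing Systems*.
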